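# Optimality of Spectral Filtering for Kernel Mean Estimation with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral filtering estimates a kernel mean by shrinking the empirical average along empirical principal directions. We ask which filter should be used, and whether any other way of reweighting the sample can do better. Our benchmark is an oracle that knows the distribution and may choose the weights as an arbitrary function of the Gram matrix. For $n$ Gaussian feature vectors in dimension $d$, with arbitrary unknown mean and covariance, a tuning-free spectral filter matches this oracle. Its excess risk is at most a constant times the variance of the empirical estimator along the leading $\sqrt{n+d}\,\log^{3/2}(n+d)$ population directions. In the worst case no estimator can avoid paying for the leading $\sqrt n$ directions. For $d\le n$ and bounded covariance, the minimax regret is therefore $\min(d,\sqrt n)/n$ up to logarithms. When $d$ is proportional to $n$, we find the exact limiting risk and the optimal filter. For arbitrary bounded kernels the oracle cannot be matched, but the best monotone filter can still be learned from a small holdout sample in high effective dimension.

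## 1 Introduction

A distribution is represented in a reproducing kernel Hilbert space (RKHS) by the mean of its feature vectors, which is usually estimated by the sample average. Muandet, Sriperumbudur and Schölkopf [1] proposed passing this average through a spectral filter of the empirical covariance operator. They proved consistency, and observed that filtering often beats scalar shrinkage in high dimension. They left the choice of filter to prior knowledge and the risk comparison to future work. They also presented filtering as only one of many possible strategies.

Later work gave oracle inequalities for scalar shrinkage [2, 3] and showed that the rate of the empirical estimator is minimax [4]. For a mean vector with unknown covariance, there are estimators that dominate the Gaussian sample mean [5, 6], and asymptotically optimal linear shrinkage rules [7]. In regression, recent papers learn the best analytic filter [8] or compare monotone filters [9]. None of these results decides whether a method outside the chosen family could be much better.

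We compare spectral filtering with every estimator whose weights depend only on the Gram matrix, separately at each distribution. For Gaussian features with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we construct a data-driven filter whose risk exceeds that of the best such estimator by at most
$$
\frac Cn\sum_{i\le \lceil\sqrt{n+d}\,\log^{3/2}(n+d)\rceil}\lambda_i .
$$
There is no assumption on the mean or on the condition number. When $d\le n$, the number of terms is optimal up to the logarithm.

With identity covariance, the James–Stein estimator is known to approach the best rotation-equivariant estimator [10]. Our theorem is the counterpart for unknown covariance. Similar comparisons for permutation symmetry appear in compound decision theory [11] and for Good–Turing estimation [12]. For covariance estimation, equivariance alone forces a spectral form [13, 14]. For the mean, it allows each shrinkage factor to depend on all the coordinates of the sample average. Our main task is to show that this freedom is almost worthless.

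Section 2 defines the oracle and gives the lower bound. Section 3 constructs the estimator, and Section 4 establishes its optimality. Section 5 treats proportional asymptotics and arbitrary bounded kernels. All proofs are in the appendix.

## 2 Gram estimators of the kernel mean

**Preliminaries:** Let $x_1,\dots,x_n$ be i.i.d., with $n\ge3$, and let $k$ be a kernel with separable RKHS $\mathscr H$. The feature vectors $\varphi_i=k(x_i,\cdot)$ have mean $\mu$, centered covariance $\Sigma$ and Gram matrix $\mathbf K$. The risk of an estimator $\delta$ is $R(\delta)=\mathbb E\|\delta-\mu\|^2$. The empirical estimator $\hat\mu=\frac1n\sum_i\varphi_i$ has risk $\Delta=\operatorname{tr}\Sigma/n$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and put
$$
\Lambda(t)=\sum_{i\le\lceil t\rceil}\lambda_i .
$$
Then $\Lambda(bt)\le\lceil b\rceil\Lambda(t)$ for $b\geq1$. The letters $c,C$ denote positive universal constants unless stated otherwise. Matrix norms are operator norms unless marked.

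Until the second half of Section 5 we work in the *Gaussian feature model*
$$
\mathscr H\cong\mathbb R^d,\qquad \varphi_i\sim\mathcal N(\mu,\Sigma),\qquad \Sigma\succ0,\qquad q:=n+d .
$$
This is the anisotropic example that motivates filtering in [1, Figure 1]. It holds exactly for the linear kernel on Gaussian data.

**The oracle:** A *Gram estimator* has the form $\sum_i\beta_i(\mathbf K)\varphi_i$ for a Borel function $\beta$. All the spectral estimators of [1] are of this form, including those tuned by cross-validation. Define
$$
R^*=\inf\{R(\delta):\delta\text{ is a Gram estimator}\}.
$$
The infimum is taken at the true distribution, so the function $\beta$ may depend on $(\mu,\Sigma)$. We call $R(\delta)-R^*$ the *regret* of $\delta$. The classical invariance argument of Hunt and Stein gives another description of $R^*$.

**Proposition 1.** *$R^*$ is the minimax risk, among all estimators, over the orbit $\{(O\mu,O\Sigma O^\top):O\in\mathrm O(d)\}$. It is also the Bayes risk when $O$ is Haar distributed.*

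The oracle thus knows the distribution up to a rotation. Some of this knowledge cannot be replaced by data.

**Theorem 2.** *For every $n\ge3$, $d\ge1$ and estimator $\delta$, there is a Gaussian feature model with $\|\Sigma\|\le2$ such that*
$$
R(\delta)-R^*\ \ge\ c\,\frac{\min(d,\sqrt n)}n\ \ge\ \frac c4\,\frac{\Lambda(\sqrt n)}n .
$$
*If $d\le c\sqrt n$, one can take $I\preceq\Sigma\preceq2I$.*

*Remark.* (i) A sample of size $n$ can resolve about $\sqrt n$ eigenvalues in $[1,2]$. The oracle uses these eigenvalues as labels, and knows which labelled directions carry signal. (ii) When $n\ge Cd^2$, the worst-case regret is a constant fraction of $\Delta$, even for well-conditioned covariances.

## 3 Adaptive spectral estimator

Let $\bar\varphi$ be the average of the first $n-1$ feature vectors, and set
$$
W=\sum_{i<n}(\varphi_i-\bar\varphi)\otimes(\varphi_i-\bar\varphi),\qquad
y=\sqrt{\tfrac{n-1}{n}}\,(\varphi_n-\bar\varphi),\qquad z=\sqrt n\,\hat\mu .
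$$
These three statistics are independent. The matrix $W$ is Wishart with $N=n-2$ degrees of freedom. Also $z=\theta+\xi$, where $\theta=\sqrt n\mu$ and both $\xi$ and $y$ have law $\mathcal N(0,\Sigma)$. Thus $y$ is an observed copy of the noise.

Choose a resolution $\eta\in(0,1]$ and an integer $J$ with $L:=J\eta\ge1$. Put $b_j=\|W\|e^{-(j-1)\eta}$. For $1\le j\le J$, let $P_j$ be the spectral projection of $W$ for $(b_{j+1},b_j]$. Let $P_{J+1}$ and $P_0$ be those for $(0,b_{J+1}]$ and $\{0\}$. The estimator is
$$
\tilde\mu=\sum_{j=0}^{J+1}\left(1-\frac{\|P_jy\|^2}{n\|P_j\hat\mu\|^2}\right)_{+}P_j\hat\mu . \tag{1}
$$
Empty blocks are omitted here and below. This is blockwise Stein shrinkage (see, e.g., [15]) in the centered kernel PCA basis. It is a Gram estimator, and its main computational cost is one eigendecomposition.

The signal and noise in block $j$ are $s_j=\|P_j\theta\|^2$ and $v_j=\operatorname{tr}(P_j\Sigma)$. The ideal factors $s_j/(s_j+v_j)$ would give the risk
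$$
F=\frac1n\,\mathbb E\sum_{j=0}^{J+1}\frac{s_jv_j}{s_j+v_j}.
$$

**Proposition 3.** *$R(\tilde\mu)\le F+C\Lambda(J)/n$.*

## 4 Theoretical properties of the estimator

The central result says that no Gram estimator improves much on the ideal block filter.

**Theorem 4.** *With $a=q\eta L$,*
$$
R^*\ \ge\ F-\frac Cn\,\Lambda\Big(J+a\log\big(2+\tfrac da\big)\Big)-\frac{\mathbb Ev_{J+1}}n .
$$

The proof studies the posterior under the Haar prior of Proposition 1. Rotating the unknown parameters inside block $j$ changes the log-likelihood at a rate given by the commutator
$$
M_j=P_j(\Sigma^{-1}W-W\Sigma^{-1})P_j .
$$
If $\|M_j\|$ is small compared with the rank of $P_j$, the posterior mean in that block gains little over a multiple of $P_j\hat\mu$. We bound all these commutators together, using the fact that the posterior mean of $\Sigma^{-1}$ given $W$ is a decreasing function of $W$. Its increments over the blocks telescope, so no regularity of the spectrum is needed.

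Balancing the two costs gives the main theorem.

**Theorem 5.** *Take $\eta=(q\log q)^{-1/2}$ and $J=\lceil9\eta^{-1}\log q\rceil$ in (1). For all $n\ge3$, $d\ge1$, $\mu\in\mathbb R^d$ and $\Sigma\succ0$,*
$$
0\ \le\ R(\tilde\mu)-R^*\ \le\ \frac Cn\,\Lambda\big(\sqrt q\,\log^{3/2}q\big).
$$

*Remark.* (i) The regret is $o(\Delta)$, uniformly in $\mu$, whenever the leading $\sqrt q\log^{3/2}q$ directions carry a vanishing share of the variance. In that case no other filter, tuning rule or function of the Gram matrix can save a fixed fraction of $\Delta$.

(ii) For $d\le n$, Theorems 2 and 5 give
$$
c\,\frac{\min(d,\sqrt n)}n\le\inf_\delta\sup_{\mu,\ \|\Sigma\|\le2}\big(R(\delta)-R^*\big)\le C\,\frac{\min(d,\sqrt n\log^{3/2}n)}n .
$$

(iii) The threshold is $n\asymp d^2$, with no logarithm, for well-conditioned covariances. Suppose $I\preceq\Sigma\preceq2I$ and $N\ge4d$. By (3) below, $W$ has condition number below $100$ with probability at least $1-2e^{-N/32}$. Take $\eta=n^{-1/2}$ and $J=\lceil5\sqrt n\rceil$, so that $\mathbb Ev_{J+1}\le C$. Proposition 3 and Theorem 4 then bound the regret by $Cn^{-1/2}\log(2+d/\sqrt n)$. This is $o(\Delta)$ when $n=o(d^2)$.

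## 5 Case studies

**Proportional regime.** Suppose $d/n\to\gamma\in(0,\infty)$ and the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$. With $e_i$ the eigenvectors of $\Sigma$, assume the weak limits
$$
\frac1d\sum_i\delta_{\lambda_i}\Rightarrow H,\qquad
\frac nd\sum_i\langle\mu,e_i\rangle^2\delta_{\lambda_i}\Rightarrow S,
$$
where $S$ is a finite measure. Put $V(d\lambda)=\lambda H(d\lambda)$. The measures $S$ and $V$ describe the signal and noise along the population spectrum.

For $\zeta\in\mathbb C_+$, let $g(\zeta)\in\mathbb C_+$ solve the Marčenko–Pastur equation
$$
\zeta=-\frac1g+\gamma\int\frac{\lambda\,H(d\lambda)}{1+\lambda g}.
$$
For $A\in\{S,V\}$, let $\tilde A$ be the measure determined by
$$
\int\frac{\tilde A(dw)}{w-\zeta}=-\frac1\zeta\int\frac{A(d\lambda)}{1+\lambda g(\zeta)} .
$$
This is the eigenvector overlap transform of Ledoit and Péché [13].

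**Theorem 6.** *Let $s,v$ be the densities of $\tilde S,\tilde V$ with respect to a common dominating measure. With the tuning of Theorem 5,*
$$
\lim\frac ndR^*=\lim\frac ndR(\tilde\mu)=\Phi:=\int\frac{sv}{s+v}.
$$
*This is strictly smaller than the limiting normalized risk of the best deterministic multiple of $\hat\mu$, unless $S$ is a multiple of $V$.*

The optimal limiting filter of $W/N$ is $h^*=s/(s+v)$. At points $w>0$ with $\operatorname{Im}g(w+i0)>0$, Stieltjes inversion gives
$$
h^*(w)=\frac{\int\lambda\,|1+\lambda g(w+i0)|^{-2}\,S(d\lambda)}{\int\lambda\,|1+\lambda g(w+i0)|^{-2}\,(S+V)(d\lambda)} .
$$
Within this model, the theorem confirms the suggestion of [1] that the covariance geometry matters. Filtering helps exactly when the signal-to-noise ratio varies along the population spectrum.

**Arbitrary bounded kernels.** Theorem 5 needs some distributional assumption. On $\{1,\dots,d\}$, let $k(i,j)=c_i\mathbf 1\{i=j\}$ with distinct $c_i\in[1,2]$, and consider probabilities $p_i\in[\frac1{2d},\frac3{2d}]$. The Gram matrix reveals which symbols were seen. The oracle can output $\sum_{i\text{ seen}}p_ik(i,\cdot)$, so $R^*\le 3e^{-n/(2d)}/d$. For $n\ge d\ge2$, however, the usual multinomial lower bound shows that every estimator has risk at least $c/n$ at some such $p$. At $n=\lceil d^{3/2}\rceil$ the regret is thus of order $1/n$, whereas the bound of Theorem 5 would be $o(1/n)$.

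A weaker oracle can be matched for every distribution. Suppose $k(x,x)\le\kappa^2$. For $2\le n_1<n$, let $\hat\mu_1$ and $\hat{\mathcal C}_1$ be the mean and uncentered covariance operator of the first $n_1$ feature vectors. Put
$$
R^{\rm mon}_{n_1}=\mathbb E\inf_h\|h(\hat{\mathcal C}_1)\hat\mu_1-\mu\|^2,
$$
where $h:[0,\infty)\to[0,1]$ is nondecreasing. This covers Tikhonov, iterated Tikhonov, Landweber and truncated SVD, with any data-dependent tuning.

**Proposition 7.** *For each $\epsilon\in(0,1)$ there is a Gram estimator $\check\mu$ such that, for every kernel bounded by $\kappa^2$ and every distribution,*
$$
R(\check\mu)\le R^{\rm mon}_{n_1}+C\sqrt\epsilon\,\frac{\kappa^2}{n_1}+C\,\frac{\Lambda(\epsilon^{-1}\log n_1)}{n-n_1}.
$$

If $\lambda_1\log n=o(\kappa^2)$, suitable choices with $n_1/n\to1$ and $\epsilon\to0$ make the remainder $o(\kappa^2/n)$.

## 6 Conclusion

For Gaussian features of high effective dimension, one data-driven spectral filter does as well as any reweighting based on the Gram matrix. For $d\le n$ its worst-case regret is optimal up to logarithms. The upper bound involves $\sqrt{n+d}$ and the lower bound $\sqrt n$, so the sharp regret for $d\gg n$, including infinite-dimensional Gaussian features, remains open. The constants have not been optimized, and we do not claim exact finite-sample domination of $\hat\mu$.

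# Appendices

## A Proof of Proposition 1

A Gram estimator has constant risk on the orbit. Hence $R^*$ is at least the minimax risk, which is at least the Bayes risk.

Conversely, the posterior mean $\delta$ is continuous and satisfies $\delta(O\varphi_1,\dots,O\varphi_n)=O\delta(\varphi_1,\dots,\varphi_n)$ for every orthogonal $O$. Taking $O$ to be the reflection in the span of the sample shows that $\delta$ lies in that span. The numbers $\langle\delta,\varphi_i\rangle$ are rotation invariant, so they are functions of $\mathbf K$. Thus $\delta$ is the Gram estimator with weights $\mathbf K^+(\langle\delta,\varphi_i\rangle)_i$. Its constant risk equals the Bayes risk. ∎

## B Proof of Theorem 2

We estimate $\theta=\sqrt n\mu$, which multiplies all risks by $n$. Let $p=\min\{d,\max(1,\lfloor c_1\sqrt N\rfloor)\}$, with $c_1\in(0,1)$ chosen below.

**The prior.** Independently for $i\le p$, draw $\ell_i$ uniformly from $[1,2]$, a fair bit $\varepsilon_i\in\{0,1\}$, and then $\theta_i\sim\mathcal N(0,\varepsilon_i\ell_i)$. Let $\Sigma$ be diagonal with first entries $\ell_1,\dots,\ell_p$. The remaining coordinates have mean zero and a small variance $\vartheta>0$.

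Given $(\ell,\varepsilon)$ and the data, the posterior mean of $\theta_i$ is $\varepsilon_iz_i/2$. Let $r_0$ be the average risk of this rule. By orthogonality, every estimator, even one that knows $\ell$, has average risk at least
$$
r_0+\frac14\sum_{i\le p}\mathbb E\big[z_i^2\operatorname{Var}(\varepsilon_i\mid z_i,\ell_i)\big]=r_0+c_0p,
$$
where $c_0>0$ is universal.

**A competitor.** Let $h(w)=\varepsilon_i/2$ when $\ell_i$ is the nearest of $\ell_1,\dots,\ell_p$ to $w$. For fixed $(\ell,\varepsilon)$, the rule $h(W/N)\hat\mu$ is a Gram estimator. As $\vartheta\to0$, its average risk tends to that in the $p$-dimensional model. Indeed, $h$ is bounded and is almost surely continuous at the limiting eigenvalues.

In the $p$-dimensional model, the average risk of $h(W/N)z$ is
$$
r_0+\mathbb E\|(h(W/N)-h(\Sigma))z\|^2\le r_0+\sum_{i\le p}\mathbb E\|\Pi_ie_i\|^2. \tag{2}
$$
Here $\Pi_i$ is the spectral projection of $W/N$ for the points whose nearest label is not $\ell_i$. We used that, given $(\ell,\varepsilon,W)$, the $z_i$ are independent and centered with variance at most $4$. If $p=1$, the last sum vanishes. Assume therefore that $2\le p\le c_1\sqrt N$.

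**Localization.** We average over one diagonal entry, as in the theory of random operators [16]. Fix $i$, write $\ell=\ell_i$, and put coordinate $i$ first:
$$
\frac WN=\begin{pmatrix}\ell\chi&\sqrt\ell\,f^\top\\ \sqrt\ell\,f&W'\end{pmatrix}.
$$
The triple $(\chi,f,W')$ is independent of $\ell$. Also $\mathbb E(\chi-1)^2=2/N$ and $\mathbb E\|f\|^2\le2p/N$. Let $\nu_l$ be the eigenvalues of $W'$, and $f_l$ the coordinates of $f$ in its eigenbasis. The vector $u=-\sqrt\ell\,(W'-\ell)^{-1}f$, viewed as orthogonal to $e_i$, satisfies
$$
(W/N-\ell)(e_i+u)=\ell\Big(\chi-1-\sum_l\frac{f_l^2}{\nu_l-\ell}\Big)e_i .
$$
Boole's identity [16] states that the set $\{w:|\sum_lf_l^2/(\nu_l-w)|>t\}$ has Lebesgue measure $2\|f\|^2/t$. Hence, for $\epsilon\in(0,1)$, the following all hold on an event $\mathcal G$ of probability at least $1-C\epsilon$:

- every other label and every $\nu_l$ is at distance more than $2\epsilon/p$ from $\ell$;
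- $|\chi-1|\le(\epsilon N)^{-1/2}$;
- $|\sum_lf_l^2/(\nu_l-\ell)|\le p/(\epsilon N)$.

Integrating over $\ell$ gives $\mathbb E[\|u\|^2;\mathcal G]\le Cp^2/(\epsilon N)$. On $\mathcal G$, the eigenvalues selected by $\Pi_i$ are at distance at least $\epsilon/p$ from $\ell$, so
$$
\|\Pi_ie_i\|\le\|u\|+\frac{2p}\epsilon\Big(\frac1{\sqrt{\epsilon N}}+\frac p{\epsilon N}\Big).
$$
Thus $\mathbb E\|\Pi_ie_i\|^2\le C\epsilon+Cc_1^2\epsilon^{-4}$. Choose $\epsilon$, and then $c_1$, to make this at most $c_0/4$.

By (2), for small $\vartheta$ the prior average of $n(R(\delta)-R^*)$ is at least $c_0p/2$. Since $p\ge c\min(d,\sqrt n)$, some parameter has the stated regret. If $d\le c_1\sqrt N$, then $p=d$ and $I\preceq\Sigma\preceq2I$. ∎

## C Proof of Proposition 3

**Lemma 8.** *Let $\xi,y\sim\mathcal N(0,\Gamma)$ be independent and $z=\theta+\xi$. Put $s=\|\theta\|^2$, $v=\operatorname{tr}\Gamma>0$, $\nu=\|\Gamma\|$ and $\hat\alpha=\min(1,\|y\|^2/\|z\|^2)$. Let $Q$ project onto $\operatorname{span}(z,y)$. Then*
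$$
\mathbb E\|(1-\hat\alpha)z-\theta\|^2\le\frac{sv}{s+v}+C\nu,\qquad
\mathbb E\|(I-Q)\xi\|^2\ge\frac{sv}{s+v}-C\nu .
$$

*Proof.* Let $\alpha=v/(s+v)$ and $r=\xi-\alpha z$, so that $\mathbb E\|r\|^2=sv/(s+v)\le v$. We have
$$
\|(I-Q)\xi\|^2=\|r\|^2-\|Qr\|^2,
$$
$$
\|(1-\hat\alpha)z-\theta\|^2\le\|r\|^2+\|Qr\|^2+2(\hat\alpha-\alpha)^2\|z\|^2 .
$$
It suffices to show that $X=\|Qr\|^2+(\hat\alpha-\alpha)^2\|z\|^2$ has mean at most $C\nu$. Direct calculation gives the following moments.

| Variable | Mean | Variance at most |
|---|---|---|
| $\Vert z\Vert^2$ | $s+v$ | $4\nu(s+v)$ |
| $\Vert y\Vert^2$ | $v$ | $2\nu v$ |
| $\langle z,y\rangle$ and $\langle r,z\rangle$ | $0$ | $2\nu(s+v)$ |
| $\langle r,y\rangle$ and $\Vert y\Vert^2-\alpha\Vert z\Vert^2$ | $0$ | $6\nu v$ |

The $L^1$, $L^2$ and $L^4$ norms of Gaussian polynomials of degree two are comparable. By Markov's inequality for fourth moments, the event
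$$
\|z\|^2\ge\tfrac12(s+v),\qquad\|y\|^2\ge\tfrac12v,\qquad|\langle z,y\rangle|\le\tfrac14\sqrt{v(s+v)}
$$
fails with probability at most $C(\nu/v)^2$. On this event the Gram matrix of $z/\sqrt{s+v}$ and $y/\sqrt v$ is at least $I/4$. Therefore
$$
X\le\frac{4\langle r,z\rangle^2}{s+v}+\frac{4\langle r,y\rangle^2}v+\frac{2(\|y\|^2-\alpha\|z\|^2)^2}{s+v},
$$
and the right side has mean at most $C\nu$.

On the complement use $X\le\|r\|^2+\|y\|^2+\alpha^2\|z\|^2$. This has $L^2$ norm at most $Cv$, so Cauchy–Schwarz bounds its contribution by $C\nu$. ∎

Apply the first inequality in each block, conditionally on $W$. Ky Fan's maximum principle gives $\sum_j\|P_j\Sigma P_j\|\le\Lambda(J+2)\le3\Lambda(J)$, which proves the proposition. ∎

## D Proof of Theorem 4

Throughout this section $(\mu,\Sigma)=(O\mu_0,O\Sigma_0O^\top)$, with $O$ Haar distributed. This does not change $F$ or $\mathbb Ev_{J+1}$. Write $\Omega=\Sigma^{-1}$, $m_j=\operatorname{rank}P_j$ and $M_j=P_j(\Omega W-W\Omega)P_j$. Given $W$, the matrix $O$ has density proportional to $\exp(-\frac12\operatorname{tr}\Omega W)$.

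We can write $W=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$, where $Z$ is an $N\times d$ standard Gaussian matrix. By [17], its $\min(N,d)$ singular values satisfy each of
$$
\sigma_{\max}(Z)\le\sqrt N+\sqrt d+u,\qquad\sigma_{\min}(Z)\ge|\sqrt N-\sqrt d|-u \tag{3}
$$
with probability at least $1-e^{-u^2/2}$.

### The commutator bound

**Lemma 9.** *There is a universal $C_1$ such that, if $t\ge1$ and $C_1t^2\eta L\le1$, then*
$$
\mathbb E\sum_{j=1}^J\big(t\|M_j\|-10m_j\big)_+\le C(J+t^2a).
$$

*Proof.* We take $C_1\ge6$, so that $t\eta\le1/6$.

*Step 1: monotonicity.* For symmetric $U$, let $\bar\Omega(U)$ be the mean of $\Omega$ under the density proportional to $\exp(-\frac12\operatorname{tr}\Omega U)$. Then $-\frac12\bar\Omega$ is the gradient of a convex function invariant under orthogonal conjugation. We use a standard property of such functions [18].

By invariance, $\bar\Omega(U)$ commutes with every orthogonal matrix that commutes with $U$. Hence $\bar\Omega(U)=\omega_U(U)$ for a positive function $\omega_U$ on the spectrum of $U$. Let $U'$ be obtained from $U$ by exchanging two eigenvectors with eigenvalues $w,w'$. Convexity gives
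$$
0\ge\operatorname{tr}\big[(\bar\Omega(U)-\bar\Omega(U'))(U-U')\big]=2(\omega_U(w)-\omega_U(w'))(w-w').
$$
Thus $\omega_U$ is nonincreasing.

*Step 2: exponential tilting.* Condition on $W$. For $1\le j\le J$, take vectors $u_j,u_j'$ of norm at most one in the range of $P_j$, and put
$$
E_j=\tfrac12\big[W,\ u_j'u_j^\top-u_ju_j'^\top\big],\qquad E=\sum_jE_j .
$$
Then $\operatorname{tr}(\Omega E_j)=\langle u_j,M_ju_j'\rangle$. The matrix $E_j$ is symmetric, has trace zero, and is supported on block $j$. Subtracting the midpoint of the block from $W$ shows that its trace norm is at most $\eta b_j$.

Let $f(t)=\log\mathbb E[e^{t\operatorname{tr}\Omega E}\mid W]$. The tilted law is that of Step 1 with $U=W-2tE$, so $f'(t)=\operatorname{tr}(\omega_U(U)E)$. Since $E$ is a commutator with $W$, we have $f'(0)=0$. Convexity then gives $0\le f(t)\le tf'(t)$.

Put $T=\|W^{1/2}\Omega W^{1/2}\|=\|Z\|^2$ and $\Psi=\log\mathbb E[e^{T/8}\mid W]$. Let $\bar T$ be the mean of $T$ under the tilted law. The relative entropy of that law is $tf'(t)-f(t)$, so the entropy inequality yields
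$$
\bar T\le8\big(tf'(t)+\Psi\big). \tag{4}
$$
Integrating the tail bound (3) gives $\mathbb Ee^{T/8}\le2e^{q/2}$. By Jensen's inequality, $\mathbb E\Psi\le q$.

*Step 3: telescoping.* Write $\omega=\omega_U$. The matrix $U$ commutes with every $P_j$. Its spectrum $\mathcal S_j$ on block $j$ lies within $3t\eta b_j\le b_j/2$ of $b_j$. Every unit vector $u$ in that block satisfies $\langle u,\Omega u\rangle\le T/b_{j+1}$. Applying this to the eigenvectors of $U$ gives
$$
w\,\omega(w)\le5\bar T\qquad(w\in\mathcal S_j,\ 1\le j\le J). \tag{5}
$$
Because $E_j$ has trace zero,
$$
f'(t)\le\sum_{j=1}^J\eta b_j\big(\omega(\min\mathcal S_j)-\omega(\max\mathcal S_j)\big).
$$
List the points of $\bigcup_{j=1}^J\mathcal S_j$ as $w_1<\dots<w_p$, and expand each difference into consecutive increments. The increment $\omega(w_i)-\omega(w_{i+1})$ is nonnegative. It occurs for block $j$ only if $|w_i-b_j|\le3t\eta b_j$. This forces $b_j\le2w_i$ and $|\log(w_i/b_j)|\le6t\eta$, which allows at most $13t$ values of $j$. Summation by parts and (5) now give
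$$
\begin{aligned}
f'(t)&\le26t\eta\sum_{i<p}w_i\big(\omega(w_i)-\omega(w_{i+1})\big)\\
&\le26t\eta\Big(w_1\omega(w_1)+\sum_{i\ge2}(w_i-w_{i-1})\omega(w_i)\Big)\\
&\le130\,t\eta\bar T\big(1+\log(w_p/w_1)\big)\ \le\ C_2\,t\eta L\bar T .
\end{aligned}
$$
The last step uses $w_p/w_1\le3e^L$ and $L\ge1$.

Take $C_1=16C_2$. By (4), $tf'(t)\le\frac12C_1t^2\eta L\,(tf'(t)+\Psi)$. The coefficient is at most $\frac12$, so
$$
f(t)\le tf'(t)\le C_1t^2\eta L\,\Psi . \tag{6}
$$
This holds for every choice of the vectors $u_j,u_j'$, including zero vectors.

*Step 4: nets.* Take a $1/4$-net of the unit sphere of block $j$ with at most $9^{m_j}$ points. The maximum of $\langle u,M_ju'\rangle$ over pairs in the net is at least $\|M_j\|/2$. Hence
$$
\exp\Big(\tfrac12\sum_{j=1}^J(t\|M_j\|-10m_j)_+\Big)\le\prod_{j=1}^J\Big(1+e^{-5m_j}\sum_{u,u'}e^{t\langle u,M_ju'\rangle}\Big).
$$
Expand the product and apply (6) to each term. Since $81<e^5$, its conditional mean given $W$ is at most $2^J\exp(C_1t^2\eta L\Psi)$. Conditional Jensen and $\mathbb E\Psi\le q$ complete the proof. ∎

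### Reduction of the Bayes risk

Let $\mathcal D=(W,z,y)$, which is sufficient. Let $Q_j$ project onto $\operatorname{span}(P_jz,P_jy)$, and put $P_j'=P_j-Q_j$. By Proposition 1,
$$
nR^*=\mathbb E\|\xi\|^2-\mathbb E\big\|\mathbb E[\xi\mid\mathcal D]\big\|^2 .
$$
The projections $Q_j,P_j'$ are mutually orthogonal, are functions of $\mathcal D$, and sum to the identity. Apply Jensen's inequality to the components along the $Q_j$ and along $P'_{J+1}$. Then apply the second part of Lemma 8, conditionally on $(O,W)$. This gives
$$
nR^*\ge nF-C\Lambda(J)-\mathbb Ev_{J+1}-\sum_{j=0}^J\mathbb E\big\|\mathbb E[P_j'\xi\mid\mathcal D]\big\|^2 . \tag{7}
$$
It remains to bound the last sum.

### Rotations within a block

Fix $\lambda\ge0$. Write $\xi=\xi'+\xi''$, where, given $O$, the summands are independent centered Gaussians with covariances $(\Sigma-\lambda)_+$ and $\min(\Sigma,\lambda)$. We realize $(\xi',\xi'',y)$ as $(O\xi_0',O\xi_0'',Oy_0)$, with $(\xi_0',\xi_0'',y_0)$ independent of $(O,W)$.

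Fix $0\le j\le J$ and let $\chi_j=\mathbf 1\{\|P_j\xi''\|^2\le2\lambda m_j\}$. Given $(O,W)$, the variable $\|P_j\xi''\|^2$ is stochastically dominated by $\lambda$ times a chi-square variable with $m_j$ degrees of freedom. Since $x\le2(x-m)^2/m$ for $x>2m$,
$$
\mathbb E\big[(1-\chi_j)\|P_j\xi''\|^2\big]\le4\lambda . \tag{8}
$$

We now integrate by parts on the orthogonal group, as in the Schwinger–Dyson equations of matrix integrals [19]. Condition on $\mathcal D$ and on $(\xi_0',\xi_0'',y_0)$. Then $O$ ranges over a coset of the group fixing $z$ and $y$. Its density with respect to the invariant measure is proportional to $\exp(-\frac12\operatorname{tr}\Omega W)$.

Choose an orthonormal basis $(e_i)$ of the range of $P_j'$. For $i\ne l$, let $A=e_ie_l^\top-e_le_i^\top$. The map $O\mapsto e^{\epsilon A}O$ preserves the coset, its invariant measure and $\chi_j$. At $\epsilon=0$, the derivative of the log-density is
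$$
-\tfrac12\operatorname{tr}\big(A(\Omega W-W\Omega)\big)=\langle e_i,M_je_l\rangle,
$$
and the derivative of $\langle e_l,\xi''\rangle$ is $-\langle e_i,\xi''\rangle$. Invariance of the integral, followed by averaging over $(\xi_0',\xi_0'',y_0)$, gives
$$
\mathbb E\big[\chi_j\langle e_i,\xi''\rangle\mid\mathcal D\big]=\mathbb E\big[\chi_j\langle e_i,M_je_l\rangle\langle e_l,\xi''\rangle\mid\mathcal D\big].
$$
Sum over $l\ne i$. Since $M_j$ is antisymmetric, we obtain
$$
(\operatorname{rank}P_j'-1)\,\mathbb E[\chi_jP_j'\xi''\mid\mathcal D]=\mathbb E[\chi_jP_j'M_jP_j'\xi''\mid\mathcal D]. \tag{9}
$$

Put $\rho_j=\mathbb E[\|M_j\|\mid\mathcal D]$. If $m_j\ge6$, then $\operatorname{rank}P_j'-1\ge m_j/2$. Combining (9) with the trivial bound $2\lambda m_j$ gives, for every nonempty block,
$$
\big\|\mathbb E[\chi_jP_j'\xi''\mid\mathcal D]\big\|^2\le10\lambda+8\lambda\min(m_j,\rho_j^2/m_j).
$$
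Note that $M_0=0$. Using (8), and Jensen's inequality for $\xi'$, we conclude that
$$
\sum_{j=0}^J\mathbb E\big\|\mathbb E[P_j'\xi\mid\mathcal D]\big\|^2\le C\operatorname{tr}(\Sigma-\lambda)_++C\lambda\Big(J+\mathbb E\sum_{j=1}^J\min(m_j,\rho_j^2/m_j)\Big). \tag{10}
$$

### Summing over the blocks

Let $p=\lceil J+a\log(2+d/a)\rceil$. We claim that the last expectation in (10) is at most $Cp$. If $d<C_1a$, this follows from $\sum_jm_j\le d$.

Otherwise, let $t_*\ge1$ be the largest power of two with $C_1t_*^2\le d/a$. For $m\ge1$ and $\rho\ge0$,
$$
\min(m,\rho^2/m)\le\frac{400m}{t_*^2}+160\sum_{t\in\{1,2,4,\dots,t_*\}}\frac{(t\rho-10m)_+}{t^2}.
$$
Indeed, the first term suffices if $t_*\rho<20m$. If not, take the smallest $t$ in the sum with $t\rho\ge20m$. Then $(t\rho-10m)_+\ge10m$, while the left side is at most $1600m/t^2$.

Each such $t$ satisfies $C_1t^2\eta L\le d/q\le1$. Conditional Jensen and Lemma 9 therefore bound the expectation by
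$$
\frac{400d}{t_*^2}+C\sum_t\Big(\frac J{t^2}+a\Big)\le Cp,
$$
as claimed.

Finally choose $\lambda=\lambda_p$. Both $\operatorname{tr}(\Sigma-\lambda)_+$ and $\lambda p$ are at most $\Lambda(p)$. Substituting (10) into (7) proves the theorem. ∎

## E Proof of Theorem 5

The first inequality holds because $\tilde\mu$ is a Gram estimator. With the stated tuning, $a=J/\log q\ge1$, so
$$
J+a\log(2+d/a)\le2J\le C\sqrt q\log^{3/2}q .
$$
By Proposition 3 and Theorem 4, it suffices to prove $\mathbb Ev_{J+1}\le C\lambda_1$.

Work in the eigenbasis of $\Sigma$. Let $Z_1$ consist of the first $\min(N,d)$ columns of $Z$, and let $\sigma$ be its smallest singular value. For a $p\times p$ standard Gaussian matrix, the smallest singular value is below $\epsilon$ with probability at most $2.35\sqrt p\,\epsilon$ [20]. Applying this to a square submatrix of $Z_1$ gives $\mathbb P(\sigma<q^{-3/2})\le C/q$.

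Let $u$ be a unit eigenvector of $W$ with eigenvalue $w>0$. We claim that
$$
\langle u,\Sigma u\rangle\le5\|Z\|^2w/\sigma^4 . \tag{11}
$$
If $d\le N$, this follows from $w=\|Z\Sigma^{1/2}u\|^2\ge\sigma^2\langle u,\Sigma u\rangle$ and $\sigma\le\|Z\|$.

If $d>N$, then $w$ is an eigenvalue of $Z\Sigma Z^\top\succeq\lambda_N\sigma^2I$, so $\lambda_N\le w/\sigma^2$. Split $\Sigma^{1/2}u=(f_1,f_2)$ after coordinate $N$. Then $\|f_2\|\le\sqrt w/\sigma$ and $\sigma\|f_1\|\le\sqrt w+\|Z\|\|f_2\|$, which gives (11).

The eigenvalues in block $J+1$ are at most $\|W\|e^{-L}\le\lambda_1\|Z\|^2q^{-9}$. On the event $\sigma\ge q^{-3/2}$, (11) therefore gives $v_{J+1}\le5\lambda_1\|Z\|^4/q^2$. This has mean at most $C\lambda_1$ by (3). On the complement use $v_{J+1}\le q\lambda_1$. ∎

## F Proof of Theorem 6

Constants in this section may depend on the asymptotic assumptions. We use the deterministic equivalent of [21]: for $\zeta\in\mathbb C_+$ and nonrandom matrices $\Theta$ of bounded trace norm, almost surely
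$$
\operatorname{tr}\Theta\big[(W/N-\zeta)^{-1}+\zeta^{-1}(I+g(\zeta)\Sigma)^{-1}\big]\to0 .
$$
Let $P(\cdot)$ be the spectral resolution of $W/N$. Taking $\Theta=\theta\theta^\top/d$ and $\Theta=\Sigma/d$ shows that, almost surely,
$$
S_n:=\|P(\cdot)\theta\|^2/d\Rightarrow\tilde S,\qquad V_n:=\operatorname{tr}(P(\cdot)\Sigma)/d\Rightarrow\tilde V .
$$
The measure $\tilde V$ is bounded by a multiple of the limiting spectral law of $W/N$. That law has no atom in $(0,\infty)$ and has mass $(1-1/\gamma)_+$ at zero [22]. Almost surely, $\|W\|/N$ eventually lies in a fixed interval $[c,C]$. If $\gamma>1$, then by (3) the nonzero eigenvalues of $W/N$ also stay away from zero.

**Upper bound.** For continuous $h$ with values in $[0,1]$, the Gram estimator $h(W/N)\hat\mu$ satisfies
$$
\frac ndR\big(h(W/N)\hat\mu\big)\to\int(1-h)^2d\tilde S+\int h^2d\tilde V=\Phi+\int(h-h^*)^2\,d(\tilde S+\tilde V). \tag{12}
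$$
Approximating $h^*$ in $L^2(\tilde S+\tilde V)$ gives $\limsup\frac ndR^*\le\Phi$.

**Lower bound.** Fix $\eta$ and $J$, and put $\epsilon(L)=\tilde V((0,Ce^{-L}])$. Fix a realization with the properties above. Every subsequence has a further subsequence along which $\|W\|/N$ converges, and with it all the rescaled block endpoints.

Along it, the lower limit of each block's mass under $S_n$ or $V_n$ is at least the limiting mass of its open interval. The function $(s,v)\mapsto sv/(s+v)$ is continuous, nondecreasing, concave and homogeneous. By Jensen's inequality, each block $1\le j\le J$ thus contributes in the limit at least the integral of $sv/(s+v)$ over that interval.

The endpoints contribute nothing to $\Phi$, because they are $\tilde V$-null. If $\gamma\le1$, the same holds for zero. If $\gamma>1$, the masses at zero converge, so block $0$ supplies the contribution of zero. The remaining interval contributes at most $\epsilon(L)$ to $\Phi$. Fatou's lemma, and its reverse form for the bounded variable $v_{J+1}/d$, give
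$$
\liminf\frac ndF\ge\Phi-\epsilon(L),\qquad\limsup\frac{\mathbb Ev_{J+1}}d\le\epsilon(L).
$$
Since $a/d\to x:=(1+1/\gamma)\eta L$, Theorem 4 yields
$$
\liminf\frac ndR^*\ge\Phi-2\epsilon(L)-Cx\log(2+1/x).
$$
Let $\eta\to0$ with $L$ fixed, and then let $L\to\infty$. This proves the limit for $R^*$, and Theorem 5 transfers it to $\tilde\mu$.

**Scalar shrinkage.** By (12), a constant filter attains $\Phi$ exactly when $h^*$ is constant almost everywhere, that is, when $\tilde S=b\tilde V$ for some $b\ge0$. This is equivalent to
$$
\int\frac{(S-bV)(d\lambda)}{1+\lambda g(\zeta)}=0\qquad\text{for all }\zeta\in\mathbb C_+ .
$$
The analytic function $g$ is nonconstant, so its range is open. Uniqueness of Stieltjes transforms shows that the condition is $S=bV$. ∎

## G Proof of Proposition 7

**The estimator.** Let $f_1,f_2,\dots$ be the nonzero components of $\hat\mu_1$ in the eigenspaces of $\hat{\mathcal C}_1$, in increasing order of eigenvalue. Assign them consecutive intervals of lengths $\|f_i\|^2$, starting at zero. These intervals lie in $[0,\kappa^2]$.

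Put $u=\kappa^2/n_1$ and $t_j=u((1+\epsilon)^j-1)$ for $j\ge0$. A component whose interval has some $t_j$ in its interior forms a group by itself. The others are grouped by the cell $[t_j,t_{j+1}]$ that contains their interval. Let $\mathcal U$ be the span of the group sums. Its dimension is at most $C\epsilon^{-1}\log n_1$.

Define $\check\mu$ as the projection onto $\mathcal U$ of the mean of the last $n-n_1$ feature vectors. By independence and Ky Fan's principle,
$$
R(\check\mu)\le\mathbb E\operatorname{dist}(\mu,\mathcal U)^2+C\,\frac{\Lambda(\epsilon^{-1}\log n_1)}{n-n_1}.
$$

**Approximation.** Let $h$ attain the infimum in $R^{\rm mon}_{n_1}$. Let $r$ be the nonincreasing step function on $[0,\infty)$ that takes the corresponding value of $1-h$ on each component's interval, and is zero afterwards. Comparison with the filter $h\equiv1$ gives
$$
\int r^2=\|\hat\mu_1-h(\hat{\mathcal C}_1)\hat\mu_1\|^2\le4\|\hat\mu_1-\mu\|^2 .
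$$
Cell $j$ has length $\epsilon(u+t_j)$. Replacing $h$ by a constant on each group therefore gives
$$
\operatorname{dist}\big(h(\hat{\mathcal C}_1)\hat\mu_1,\mathcal U\big)^2\le\epsilon\sum_j(u+t_j)\big(r(t_j)^2-r(t_{j+1})^2\big)\le\epsilon\Big(u+\int r^2\Big),
$$
where the last step is summation by parts.

Since $\mathbb E\|\hat\mu_1-\mu\|^2\le u$, the right side has mean at most $5\epsilon u$, and also $R^{\rm mon}_{n_1}\le u$. The triangle inequality in $L^2$ now yields $\mathbb E\operatorname{dist}(\mu,\mathcal U)^2\le R^{\rm mon}_{n_1}+C\sqrt\epsilon\,u$. ∎
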